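\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{m_{\bar 0}}
\newcommand{\tb}{t_{\bar 0}}
\newcommand{\tbb}{t_{\bar{\bar 0}}}
\newcommand{\tbs}{t_{\bar *}}

\begin{document}
\title{Tight Corrections for Chance\\in Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before a correlation found in data can be trusted, the part due to chance has to be subtracted. For normalized total correlation, Mandros, Boley, and Vreeken defined this amount as a maximum over all orders of the variables, and proved that a closed formula bounds it from above. How far off can their formula be, and how close can an efficient method get?

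We show that on $n$ rows and $m$ variables the formula can be too large by a factor $\Omega(nm)$. We give a correction that is still conservative, is never larger than theirs, and is within a factor $1.3(3+\log_2 n)$ of the exact one on every dataset. It takes $O(mn+m\log m)$ operations. Little more is possible: for every $\varepsilon>0$, a factor $(\log n)^{1/2-\varepsilon}$ is NP-hard to achieve, and under the Small-Set Expansion Hypothesis so is $(\log n)^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

Tables with many attributes often contain groups of columns that carry the same information, and finding these groups is a basic step in exploring data. A score for this task has to be \emph{reliable}, so that it does not reward coincidences, and \emph{efficient}, because a search evaluates it many times. It should also be \emph{tight}, so that caution does not hide real structure.

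Mandros, Boley, and Vreeken~\cite{mbv} obtained the first two properties for \textbf{normalized total correlation}. Their exact correction for chance is a maximum over all $m!$ orders of the variables. Their Theorem~1 replaces it by an upper bound that vanishes with the sample size and is computed by sorting. The theorem does not control the size of the overestimate, which can be large. For example, twenty identical balanced binary columns in a table of $1000$ rows receive a negative score.

We strengthen this theorem by adding a guarantee of tightness, and we determine how good such a guarantee can be. Specifically, we
\begin{enumerate}[label=\roman*)]
\item construct a conservative, consistent, near-linear-time correction that overestimates the exact one by a factor $O(\log n)$ (Sec.~\ref{sec:score}),
\item prove that no polynomial-time method achieves $(\log n)^{1/2-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$, and that the exponent $1$ is optimal under the Small-Set Expansion Hypothesis (Sec.~\ref{sec:opt}), and
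\item show that every conservative correction based on marginal counts alone, including that of~\cite{mbv}, loses a factor $\Omega(n)$ (Sec.~\ref{sec:eval}).
\end{enumerate}

Earlier work on chance correction mostly concerns two variables. The expected mutual information under permutation has been bounded from above~\cite{vinh}, computed exactly~\cite{romano}, replaced by a pairwise variant~\cite{lazarenko}, and estimated by sampling~\cite{klede}. Selecting features by corrected mutual information is NP-hard~\cite{mbv18}. These works do not address the maximum over orders, for which we know of no previous approximation guarantee or hardness result. Our upper bound uses a projection inequality of a kind known from traces of set systems~\cite{br,ams}. Our lower bounds use the consistency graph of a proof system~\cite{fglss}, derandomized products~\cite{afwz}, and ideas from reductions for small-set expansion~\cite{rs,rst,manurangsi}.

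Sec.~\ref{sec:prob} fixes notation. The correction is developed in Sec.~\ref{sec:score}, algorithmic questions in Sec.~\ref{sec:opt}, and examples in Sec.~\ref{sec:eval}. Sec.~\ref{sec:conc} lists what remains open.

\section{Problem Definition}\label{sec:prob}

The data consist of $n\ge3$ rows. Let $\cX=\{X_1,\dots,X_m\}$, $m\ge2$, be a set of non-constant categorical variables. A \textbf{pattern} of $\cA\subseteq\cX$ is a combination of values of $\cA$ that occurs in the data. We write $\hat p(x)$ for its relative frequency and $S_\cA$ for the number of patterns, with $S_\emptyset=1$. Put $N=S_\cX\le n$. Entropies are in nats, and $\log$ has base $2$.

With $\hat H$ the empirical entropy, the \textbf{total correlation}~\cite{watanabe} and its normalizer are
\begin{align*}
\hat W&=\textstyle\sum_j\hat H(X_j)-\hat H(\cX),\\
\bar W&=\textstyle\sum_j\hat H(X_j)-\max_j\hat H(X_j).
\end{align*}
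The plug-in score is $\hat w=\hat W/\bar W\in[0,1]$.

Let $m_0(\cA,Y)$ be the expected empirical mutual information between $\cA$ and $Y$ when the entries of $Y$ are permuted uniformly at random. By data processing, it is nondecreasing in $\cA$. Vinh et al.~\cite[Thm.~7]{vinh} proved that
\[
m_0(\cA,Y)\le \mb(\cA,Y):=\ln\Big(1+\frac{(S_\cA-1)(S_Y-1)}{n-1}\Big).
\]
For $f=m_0$ or $f=\mb$, define
\[
T[f]=\max_\sigma\sum_{i=2}^m f\big(\{X_{\sigma(1)},\dots,X_{\sigma(i-1)}\},X_{\sigma(i)}\big),
\]
where $\sigma$ ranges over all orders. Let $P_i$ be the product of the $i$ largest numbers $S_{X_j}$. Put $b_1=0$ and $b_i=\ln\frac{n+P_i}{n-1}$ for $i\ge2$. The three corrections of~\cite{mbv} are
\[
t_0=\frac{T[m_0]}{\bar W},\qquad \tb=\frac{T[\mb]}{\bar W},\qquad \tbb=\frac{\sum_i b_i}{\bar W}.
\]
The first is the \textbf{exact correction}, and $t_0\le\tb$. Theorem~1 of~\cite{mbv} shows that $\tb\le\tbb$, that $\tbb\to0$ as $n\to\infty$, and that the sorted form given here equals a maximum over orders.

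A correction $t$ is \textbf{conservative} if $t\ge t_0$. It \textbf{approximates $t_0$ within a factor $\rho$} if also $t\le\rho t_0$. We seek the smallest $\rho$ that can be achieved efficiently on all data.

\section{Tight reliable normalized total correlation}\label{sec:score}

The idea is to charge each variable as if it came last in the order. This is clearly conservative. To show that it is also tight, we prove that a variable in a random position already receives an $\Omega(1/\log N)$ share of this charge.

We first need a two-sided estimate of $m_0$. For $\mu>0$ let
\[
\lambda(\mu)=\int_0^1\!\frac{(1-s)\mu}{\mu+s}\,ds=\mu(1+\mu)\ln\Big(1+\frac1\mu\Big)-\mu .
\]
The integral shows that $\lambda$ is increasing and concave, with $\lambda(0^+)=0$ and $\lambda\le\frac12$. Put $K=1/\lambda(1)=1/(2\ln2-1)<2.6$, and
\[
L(\cA,Y)=\sum_{x,y}\frac{(1-\hat p(x))(1-\hat p(y))}{n-1}\,\lambda\big(n\hat p(x)\hat p(y)\big),
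\]
where $x$ and $y$ range over the patterns of $\cA$ and $Y$.

\begin{lemma}\label{lem:two}
$L(\cA,Y)\le m_0(\cA,Y)\le K L(\cA,Y)$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ occur $a$ and $b$ times. After permuting, their joint count $C$ is hypergeometric, with mean $\mu=ab/n$ and variance
\[
v=\tfrac{n}{n-1}\,\mu\,(1-\hat p(x))(1-\hat p(y)).
\]
The pair contributes $F/n$ to $m_0$, where $F=\E[C\ln(C/\mu)]$, and contributes $v\lambda(\mu)/(n\mu)$ to $L$. It therefore suffices to show
\[
v\lambda(\mu)/\mu\le F\le Kv\lambda(\mu)/\mu.
\]
This is trivial for $v=0$, so let $1\le a,b\le n-1$. The third central moment of $C$ is then
\[
\kappa=v\,\frac{(n-2a)(n-2b)}{n(n-2)}\le v.
\]

Taylor's formula gives
\[
F=\int_0^1(1-s)\,\E\frac{(C-\mu)^2}{\mu+s(C-\mu)}\,ds .
\]
By Jensen's inequality with weights $(C-\mu)^2/v$, the expectation is at least $v/(\mu+s\kappa/v)\ge v/(\mu+s)$. This proves the lower bound.

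Jensen's inequality with weights $C/\mu$ gives $F\le\mu\ln(1+v/\mu^2)$. For $\mu\ge1$, this is at most $v/\mu\le Kv\lambda(\mu)/\mu$. For $\mu<1$, we use $\E C^2\ge\mu$, that is, $v/\mu^2\ge(1-\mu)/\mu$. Since $\ln(1+z)/z$ is decreasing,
\[
F\le v\,\frac{\ln(1/\mu)}{1-\mu}=v\int_0^1\frac{ds}{\mu+s(1-\mu)} .
\]
Now $(1+s)(\mu+s(1-\mu))\ge\mu+s$, so
\begin{align*}
\frac{\lambda(\mu)}{\mu}&\ge\int_0^1\frac{1-s}{1+s}\cdot\frac{ds}{\mu+s(1-\mu)}\\
&\ge\lambda(1)\int_0^1\frac{ds}{\mu+s(1-\mu)} .
\end{align*}
The last step is Chebyshev's integral inequality for two decreasing functions. The upper bound follows.
\end{proof}

Next we bound the number of patterns that survive when variables are dropped. Write $\pi_\cB Q$ for the projection of a set $Q$ of patterns onto $\cB$. The exponent $\log(1+\tau)$ below also appears in~\cite{ams}; we include a direct proof of the form we need.

\begin{lemma}\label{lem:proj}
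Draw $\tau$ uniformly from $[0,1]$, and form $\cB\subseteq\cA$ by keeping each variable independently with probability $\tau$. Every set $Q$ of $h\ge1$ patterns of $\cA$ satisfies
\[
\E\big[|\pi_\cB Q|-1\big]\ge\frac{2(h-1)}{3+\log h}.
\]
\end{lemma}
\begin{proof}
Fix $\tau$ and put $\alpha=\log(1+\tau)\le1$. We show $\E|\pi_\cB Q|\ge h^\alpha$ by induction on $|\cA|$. The empty case is trivial. Split $Q$ by the value of one variable into parts of sizes $h_1\ge h_2\ge\cdots$. If that variable is kept, the parts have disjoint projections. Otherwise, the projection of $Q$ contains that of the first part. Hence
\[
\E|\pi_\cB Q|\ge h_1^\alpha+\tau\textstyle\sum_{j\ge2}h_j^\alpha .
\]
For $a\ge b>0$, concavity gives $(a+b)^\alpha-a^\alpha\le(2b)^\alpha-b^\alpha=\tau b^\alpha$. Adding the parts one at a time shows that the right side is at least $h^\alpha$.

With $r=\log h$ we have $h^\alpha=(1+\tau)^r$. Integrating over $\tau$ gives
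\[
\E\big[|\pi_\cB Q|-1\big]\ge\frac{2(h-1)-r}{r+1}.
\]
This is at least $2(h-1)/(r+3)$ exactly when $4(2^r-1)\ge r(r+3)$. Equality holds at $r=0$ and $r=1$, and for $r\ge1$ the left side has the larger derivative.
\end{proof}

We can now define the correction. Given a function $f$, put $u_j=f(\cX\setminus\{X_j\},X_j)$, sort these values as $u_{(1)}\le\dots\le u_{(m)}$, and let
\[
U[f]=\sum_{i=2}^m\min\{u_{(i)},b_i\}.
\]
With $m_*=\min\{KL,\mb\}$, set
\[
t_*=U[m_*]/\bar W,\qquad \tbs=U[\mb]/\bar W .
\]
Our score is $\hat w_*=\hat w-t_*$. The variant $\tbs$ serves those who want to bound the intermediate correction $\tb$, as in~\cite{mbv}.

\begin{theorem}\label{th:main}
On every dataset,
\begin{enumerate}[label=\alph*)]
\item $t_0\le t_*\le\tbs\le\tbb$ and $\tb\le\tbs$;
\item $t_*\le1.3\,(3+\log N)\,t_0$ and $\tbs\le\frac12(3+\log N)\,\tb$;
\item $\tbs\le\dfrac{(N-1)\sum_j(S_{X_j}-1)}{(n-1)\bar W}$;
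\item $t_*$ and $\tbs$ do not depend on the order of the variables, and are computable with $O(mn+m\log m)$ arithmetic operations and logarithms.
\end{enumerate}
\end{theorem}
\begin{proof}
a) If $u\le u'$ and $b\le b'$, then
\[
\min\{u,b\}+\min\{u',b'\}\ge\min\{u,b'\}+\min\{u',b\}.
\]
The $b_i$ increase and $b_1=0$. Removing inversions therefore shows that
\begin{equation}\label{eq:sort}
U[f]=\max_\sigma\sum_{i=1}^m\min\{u_{\sigma(i)},b_i\}.
\end{equation}
Let $Y$ be the $i$th variable of an order and $\cA$ the set of its predecessors. Then $m_0(\cA,Y)\le\mb(\cA,Y)\le b_i$. By monotonicity and Lemma~\ref{lem:two}, also
\[
m_0(\cA,Y)\le m_0(\cX\setminus\{Y\},Y)\le m_*(\cX\setminus\{Y\},Y).
\]
Thus $T[m_0]\le U[m_*]$ by~\eqref{eq:sort}. Since $\mb$ is monotone too, $T[\mb]\le U[\mb]$. Finally, $U[m_*]\le U[\mb]\le\sum_ib_i$ by definition.

b) Order the variables by independent uniform times in $[0,1]$. Fix $Y\in\cX$ and put $\cA=\cX\setminus\{Y\}$. The set $\cB$ of predecessors of $Y$ has the distribution in Lemma~\ref{lem:proj}. With $c=2/(3+\log N)$, we claim that
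\begin{equation}\label{eq:share}
\E\,L(\cB,Y)\ge c\,L(\cA,Y).
\end{equation}
Write
\begin{equation}\label{eq:omega}
(n-1)L(\cB,Y)=\textstyle\sum_{x}(1-\hat p(x))\,\omega(\hat p(x)),
\end{equation}
where $x$ ranges over the patterns of $\cB$, and
\[
\omega(p)=\textstyle\sum_y(1-\hat p(y))\lambda(np\,\hat p(y))
\]
is nonnegative and increasing. For $z\ge0$, let $Q_z$ be the set of patterns $x$ of $\cA$ with $\omega(\hat p(x))>z$. Projection does not decrease frequencies, so every $x\in\pi_\cB Q_z$ also has $\omega(\hat p(x))>z$. Therefore
\[
(n-1)L(\cB,Y)\ge\int_0^\infty\sum_{x\in\pi_\cB Q_z}(1-\hat p(x))\,dz,
\]
with equality for $\cB=\cA$.

Let $x'$ be the $\cA$-pattern of a uniformly random row. Its projection lies outside $\pi_\cB Q_z$ with probability $1-\hat p(\pi_\cB Q_z)$. Hence the integrand equals
\[
\E_{x'}\big[\,|\pi_\cB(Q_z\cup\{x'\})|-1\,\big].
\]
Apply Lemma~\ref{lem:proj} to each set $Q_z\cup\{x'\}$, which has at most $N$ elements. Averaging over $x'$ and integrating over $z$ gives~\eqref{eq:share}.

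A maximum over orders is at least their average. By Lemma~\ref{lem:two} and~\eqref{eq:share},
\[
T[m_0]\ge c\sum_jL(\cX\setminus\{X_j\},X_j)\ge\frac cK\,U[m_*].
\]
As $K/2<1.3$, the first inequality follows. For the second, concavity of the logarithm gives
\[
\mb(\cB,Y)\ge\frac{S_\cB-1}{S_\cA-1}\,\mb(\cA,Y).
\]
By Lemma~\ref{lem:proj}, the fraction has expectation at least $c$. Summing over $Y$ gives $T[\mb]\ge c\,U[\mb]$.

c) Bound each $u_j$ using $\ln(1+z)\le z$.

d) Invariance is clear from the definition. For each prefix $\{X_1,\dots,X_j\}$, label the rows by integers at most $n$ that identify their patterns. Radix sort obtains each labeling from the previous one in $O(n)$ steps. Do the same for suffixes. Sorting pairs of labels then yields the pattern counts of each $\cX\setminus\{X_j\}$ in $O(n)$ steps. Positive counts that sum to $n$ take at most $\sqrt{2n}$ distinct values. After grouping equal counts, the sum defining $L$ thus has at most $2n$ terms. It remains to sort the $u_j$ and the domain sizes.
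\end{proof}

For i.i.d.\ rows from a fixed finite distribution with non-constant variables, $N$ stays bounded and $\bar W$ has a positive limit almost surely. By c), $\hat w_*$ is therefore consistent, and its correction is governed by the number of patterns that actually occur.

The correction costs more than the $O(m\log m)$ operations of $\tbb$ because it reads the joint data. Sec.~\ref{sec:eval} shows that joint information is necessary. Computing $\hat w$ from scratch already reads all $mn$ entries.

\section{Optimization}\label{sec:opt}

There are two optimization problems to consider: the search for high-scoring sets, and the maximum over orders inside $t_0$.

\subsection{Searching over sets}

The branch-and-bound method of~\cite{mbv} extends $\cX$ only by variables from the set $R_\cX$ of remaining variables whose entropy is at most $\min_j\hat H(X_j)$. Their bounding argument adapts to the new score.

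\begin{proposition}
Let $\rho=\sum_{Z\in R_\cX}\hat H(Z)$. If $\cX\subseteq\cX'\subseteq\cX\cup R_\cX$, then
\[
\hat w_*(\cX')\le\frac{\hat W-U[m_*]+\rho}{\bar W+\rho},
\]
where the right side is evaluated on $\cX$.
\end{proposition}
\begin{proof}
The function $\omega$ in~\eqref{eq:omega} is concave with $\omega(0^+)=0$, hence subadditive. Splitting a pattern therefore cannot decrease $L$. So passing to $\cX'$ decreases no $u_j$ and no $b_i$. Appending the new variables to an optimal order in~\eqref{eq:sort} shows that $U[m_*]$ does not decrease either.

Let $z\le\rho$ be the sum of the entropies of the new variables. Then $\hat W$ grows by at most $z$, and $\bar W$ grows by exactly $z$. Finally, $(a+z)/(b+z)$ is nondecreasing in $z$ when $a\le b$ and $b>0$.
\end{proof}

\subsection{Maximizing over orders}

We now show that the factor in Theorem~\ref{th:main} is close to optimal. Both reductions pass through the following intermediate problem. The \emph{density} of a subset is its relative size.

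\begin{definition}
A \textbf{list system} consists of a finite set $V$ and a family of lists of a common prime length $p$, whose entries are nonempty subsets of $V$. For $R\subseteq V$, let $\xi_\ell(R)$ be the fraction of entries of list $\ell$ that are contained in $R$. Given an integer $k$, a number $\varepsilon\in(0,\frac1{10})$, and $s\in\{1,2\}$, the system is
\begin{itemize}
\item \textbf{positive} if some $R$ of density at least $k^{-\varepsilon}$ has $\xi_\ell(R)=0$ for at least a fraction $k^{-\varepsilon}$ of the lists;
\item \textbf{negative} if every $R$ of density $x\ge1/k$ has $\xi_\ell(R)\ge k^{-\varepsilon}x^s$ for all but a fraction $1/k$ of the lists.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:data}
Take a list system of size $2^{O(k)}$ with $M=|V|\ge k$ and $p>k$. In time $2^{O(k)}$ one can construct balanced binary data with $\log n=\Theta(k)$, such that both $T[m_0]$ and $T[\mb]$ are
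\begin{enumerate}[label=\alph*)]
\item $\Omega(Mk^{1-2\varepsilon})$ if the system is positive, and
\item $O(Mk^{1-(1-\varepsilon)/s}\log k)$ if it is negative.
\end{enumerate}
\end{lemma}
\begin{proof}
Create one row for each list $\ell$, each $a,b\in\mathbb F_p$, and each $(z_0,\dots,z_k)\in\{0,1\}^{k+1}$. For $v\in V$ and $1\le i\le k$, define a \emph{main variable}
\[
X_{v,i}=\begin{cases}z_i&\text{if }v\in\ell[a+ib],\\ z_0&\text{otherwise,}\end{cases}
\]
where $\ell[j]$ is the entry at position $j\in\mathbb F_p$. Add $O(k)$ \emph{index variables}: the bit $z_0$, and its exclusive or with each bit of a binary encoding of $(\ell,a,b)$. All variables are balanced.

For a balanced binary $Y$, Lemma~\ref{lem:two} and $n\hat p(x)\ge1$ give
\[
\lambda(\tfrac12)\frac{S_\cA-1}{n-1}\le m_0(\cA,Y)\le\mb(\cA,Y)\le\frac{S_\cA}{n}.
\]
So it suffices to count patterns. Suppose that $\cA$ omits exactly the main variables $X_{v,i}$ with $v\in R_i$. Let $J$ be the number of $i$ with $\ell[a+ib]\subseteq R_i$. If $\cA$ contains all index variables, a pattern reveals $(\ell,a,b,z_0)$ and all but exactly $J$ of the other bits. Hence
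\begin{equation}\label{eq:J}
S_\cA/n\le\E_{\ell,a,b}\,2^{-J},
\end{equation}
with equality when $\cA$ contains all index variables.

a) Take $R$ from the definition, and put the variables $X_{v,i}$ with $v\in R$ last. There are at least $Mk^{1-\varepsilon}$ of them. By~\eqref{eq:J}, the set $\cA$ of predecessors of each has $S_\cA/n\ge k^{-\varepsilon}$.

b) Let $x_i$ be the density of $R_i$, let $x$ be the mean of the $x_i$, and assume $x\ge2/k$. With $I=\{i:x_i\ge1/k\}$ we have $\sum_{i\in I}x_i\ge kx/2$, and hence $\sum_{i\in I}x_i^s\ge kx^s/4$.

For each $i\in I$, the inequality $\xi_\ell(R_i)\ge k^{-\varepsilon}x_i^s$ fails for at most a fraction $1/k$ of the lists. By Markov's inequality, for all but a fraction $2/k$ of the lists, the failing indices carry at most half of $\sum_{i\in I}x_i^s$. For these lists,
\[
\mu:=\E_{a,b}J=\textstyle\sum_i\xi_\ell(R_i)\ge k^{1-\varepsilon}x^s/8 .
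\]
The positions $a+ib$ are pairwise independent, so $J$ has variance at most $\mu$. Chebyshev's inequality gives $\E_{a,b}2^{-J}\le4/\mu+2^{-\mu/2}\le6/\mu$. Consequently,
\[
S_\cA/n\le 2/k+\min\{1,\,48k^{\varepsilon-1}x^{-s}\}.
\]

In any order, the predecessor sets of the main variables realize each value $x=j/(kM)$, $1\le j\le kM$, exactly once. At most $2M$ of these values are below $2/k$. Each index variable contributes at most $1$. Thus
\[
T[\mb]\le O(M)+kM\int_0^1\min\{1,48k^{\varepsilon-1}x^{-s}\}\,dx .
\]
The integral is $O(k^{-(1-\varepsilon)/s}\log k)$.
\end{proof}

The stronger of our two bounds assumes the \textbf{Small-Set Expansion Hypothesis} (SSEH)~\cite{rs,rst}. In a regular weighted graph, the \emph{expansion} of a set is the probability that one random step from a uniform vertex of the set leaves it. SSEH states that for every $\eta>0$ there is a $\delta\in(0,\frac12]$ for which it is NP-hard to distinguish two cases:
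\begin{itemize}
\item some set of density $\delta$ has expansion at most $\eta$;
\item every set of density $\delta$ has expansion at least $1-\eta$.
\end{itemize}

The next lemma is a variant of~\cite[Lemma~4]{manurangsi}. We need hyperedges of constant size, which that statement does not provide, so we give a proof. The use of vertex tuples and partial resampling comes from~\cite{rs,rst}. The martingale analysis is in the spirit of~\cite{eww}. A tuple \emph{avoids} a set if none of its members lies in the set.

\begin{lemma}\label{lem:sse}
Assume SSEH. For every $\theta\in(0,\frac14)$ there is a constant $D$ such that, given a multiset $\cE$ of $|\Omega|^{O(1)}$ $D$-tuples over a set $\Omega$, it is NP-hard to distinguish the following cases.
\begin{enumerate}[label=\alph*)]
\item Some set of density at least $\frac1{64}$ is avoided by at least a fraction $\frac1{64}$ of $\cE$.
\item Every set of density at least $\theta$ is avoided by at most a fraction $\theta$ of $\cE$.
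\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Lambda=4e^4\ln(1/\theta)/\theta$. Choose $D$ with $(1-e^{-\Lambda})^D\le\theta/4$. Then choose $\eta$ with $D\eta\le\frac12$ and $4(63\Lambda+1)^2\eta\le\theta/4$. Let $\delta$ be given by SSEH, and let $G$ be an instance, which we may assume has at least $2/\delta$ vertices.

Put $r=\lceil1/\delta\rceil$ and $\Omega=V(G)^{2r}$. To draw a $D$-tuple, first draw independent uniform vertices $v_1,\dots,v_r$. Given these, draw its $D$ members independently. Each is a uniformly random permutation of $(w_1,\dots,w_r,y_1,\dots,y_r)$, where $w_i$ is a random neighbor of $v_i$ and the $y_i$ are uniform. This distribution is computable in polynomial time. Rounding its probabilities gives a multiset $\cE$ of size $|\Omega|^{O(1)}$ within total variation distance $\theta/4$. We analyze the distribution before rounding.

a) Suppose $F$ has density $\delta$ and expansion at most $\eta$. Let $A$ consist of the elements of $\Omega$ with no coordinate in $F$. Its density is $(1-\delta)^{2r}\ge\frac1{64}$. With probability at least $1-1/e$, some $v_i$ lies in $F$. The first such vertex is uniform in $F$, so all its $D$ sampled neighbors lie in $F$ with probability at least $1-D\eta$. Hence $A$ is avoided with probability at least $0.3$.

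b) Suppose every set of density $\delta$ has expansion at least $1-\eta$, and let $A\subseteq\Omega$ have density at least $\theta$. Let $Z_i$ be the probability that a given member lies in $A$, conditional on $v_1,\dots,v_i$. Put $Y_i=\ln(1/Z_i)$. Then $Z_0\ge\theta$. We show that $Y_r\le\Lambda$ with probability at least $1-\theta/2$.

Fix $v_1,\dots,v_{i-1}$ with $Z_{i-1}>0$. The vertices $w_i,\dots,w_r,y_1,\dots,y_r$ are independent and uniform, and the probability of landing in $A$ is symmetric in them. Conditional on landing in $A$, their joint law has density at most $1/Z_{i-1}$ relative to the uniform law. Its relative entropy is therefore at most $Y_{i-1}$. Let $\phi$ be their common conditional marginal density, and put $h(x)=x\ln x-x+1$. Superadditivity of relative entropy with respect to a product measure gives
\[
\E\,h(\phi)\le Y_{i-1}/r .
\]
Let $\psi(v)$ be the mean of $\phi$ at a random neighbor of $v$. Then $Z_i=Z_{i-1}\psi(v_i)$ and $\E\psi=1$. By convexity, $\E h(\psi)\le Y_{i-1}/r$.

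Call step $i$ a \emph{drop} if $\psi(v_i)<\frac14$. For $x\ge\frac14$ we have
\[
-\ln x\le1-x+4h(x),
\]
because the right side minus the left is convex there and has a double zero at $1$. For $x<\frac14$, the right side is positive. It follows that
\[
(1+4/r)^{-i}\,Y_i\,\mathbf 1[\text{no drop in steps }1,\dots,i],
\]
read as zero after a drop, is a nonnegative supermartingale. By the maximal inequality, some $Y_i$ exceeds $\Lambda$ before any drop with probability at most $e^4Y_0/\Lambda\le\theta/4$.

It remains to bound the probability of a drop when $Y_{i-1}\le\Lambda$. Since $h(\frac12)>\frac17$, the set $B=\{\phi<\frac12\}$ has density at most $7\Lambda\delta$. From each vertex of $B'=\{\psi<\frac14\}$, a random step enters $B$ with probability more than $\frac12$. Let $\beta$ be the probability that a random step from a uniform vertex starts in $B'$ and ends in $B$. The density of $B'$ is then at most $2\beta\le14\Lambda\delta$.

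Cover $B\cup B'$ by at most $63\Lambda+1$ sets of density at most $\delta/2$. Any two of them lie in a common set of density $\delta$. A random step starts and ends in such a set with probability at most $\eta\delta$. Hence $\beta\le(63\Lambda+1)^2\eta\delta$. Over $r\le2/\delta$ steps, these drops have total probability at most $2r(63\Lambda+1)^2\eta\delta\le\theta/4$.

Thus $Z_r\ge e^{-\Lambda}$ with probability at least $1-\theta/2$. By the choice of $D$, the set $A$ is avoided with probability at most $3\theta/4$.
\end{proof}

We use two further known results.

\emph{Expander walks}~\cite{afwz,hlw}. For every $\theta>0$, one can construct in polynomial time, on any finite set, a regular multigraph of constant degree whose walk matrix has all nontrivial eigenvalues in $[0,\theta]$. We call it a $\theta$-expander. The fraction of its $g$-vertex walks that stay in a given set of density $y$ lies between $y^g$ and $(y+\theta)^g$.

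\emph{Proofs with few free bits}~\cite{st}. For every even $f\ge4$, SAT has a non-adaptive verifier that uses logarithmically many random bits and reads $q=f+f^2/4$ proof bits. For each random string it accepts at most $2^f$ answers. Satisfiable formulas have a proof that is accepted with probability at least $\frac12$. For unsatisfiable formulas, every proof is accepted with probability at most $2^{1-f^2/4}$.

\begin{theorem}\label{th:hard}
For every $\varepsilon>0$, even on balanced binary data,
\begin{enumerate}[label=\alph*)]
\item it is NP-hard to approximate $t_0$ or $\tb$ within a factor $(\log n)^{1/2-\varepsilon}$;
\item under SSEH, it is NP-hard to approximate $t_0$ or $\tb$ within a factor $(\log n)^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
On balanced binary data, $\bar W=(m-1)\ln2$. For large $k$, the ratio between the two cases of Lemma~\ref{lem:data} exceeds $(\log n)^{1/s-5\varepsilon}$. Since $\varepsilon$ is arbitrary, it suffices to reduce to positive and negative list systems, with $k$ logarithmic in the input size. We do this with $s=2$ for a) and $s=1$ for b). Inputs are assumed to be sufficiently large.

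a) Take the verifier above with a large constant $f$, and put $\theta=2^{1-f^2/4}$. Let $\nu$ be its number of random strings, which we may assume is at least the input length. Put $k=\lceil\log\nu\rceil$, and let $g$ be the least integer with $(4\theta)^g\le1/(2k)$. Then
\[
g=\frac{\log k}{f^2/4-3}+O(1).
\]
Consider the $g$-vertex walks in a $\theta$-expander on the random strings. Their number $\Gamma$ is polynomial in $\nu$.

Following~\cite{fglss}, let $V$ consist of all pairs of a walk and an assignment to the at most $qg$ positions it queries, such that all $g$ runs accept. Then $M=|V|\le2^{fg}\Gamma$. Call a subset of $V$ \emph{consistent} if its assignments agree wherever they overlap. The largest consistent set has size at least $2^{-g}\Gamma$ for a satisfiable formula, and at most $(2\theta)^g\Gamma$ otherwise.

If $M<2^{-g}\Gamma$, we can answer ``unsatisfiable'' at once. Otherwise $M\ge k$. The largest consistent set then has density at least $2^{-(f+1)g}\ge2k^{-\varepsilon}$ in the satisfiable case, provided $f$ is large enough. In the unsatisfiable case its density is at most $1/(2k)$.

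We build a single list. Let proof position $z$ be read by $d_z\ge1$ elements of $V$, so that $\sum_zd_z\le qgM$. For each $v$ that assigns $0$ to $z$ and each $v'$ that assigns $1$, add $\lceil M/d_z\rceil$ copies of $\{v,v'\}$. This creates at most $qgM^2/2$ entries. Append copies of $V$ to reach a prime length between $qgM^2$ and $2qgM^2$.

A consistent proper subset of $V$ contains no entry. So satisfiable formulas give positive systems.

Now let the formula be unsatisfiable, and let $R$ have density $x\ge1/k$. Among the members of $R$ that read $z$, let $\rho_z$ be the number that assign the minority value, breaking ties arbitrarily. Deleting all minorities leaves a consistent set, so $\sum_z\rho_z\ge xM/2$. By Cauchy--Schwarz, the number of entries contained in $R$ is at least
\[
M\sum_z\frac{\rho_z^2}{d_z}\ge\frac{x^2M^2}{4qg}.
\]
Hence $\xi_\ell(R)\ge x^2/(8q^2g^2)\ge k^{-\varepsilon}x^2$, and the system is negative.

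b) Take $(\Omega,\cE)$ from Lemma~\ref{lem:sse}. Put $k=\lceil\log|\Omega|\rceil$, and let $g$ be the least integer with $(2\theta)^g<1/(2k)$. For a sufficiently small constant $\theta$, we have $64^{-g}\ge k^{-\varepsilon}$. Let $V$ be the set of $g$-vertex walks in a $\theta$-expander on $\Omega$.

Create one list for each walk $(e_1,\dots,e_g)$ in a $\theta$-expander on $\cE$. For each $j\le g$, each of the $D$ members $u$ of $e_j$, and each $i\le g$, the list contains the singletons of all walks in $V$ whose $i$th vertex is $u$. It thus consists of $g^2D$ blocks of equal length. Repeat every entry $k$ times, and append copies of $V$ to reach a prime length $p>k$. By Bertrand's postulate, the appending at most doubles the length. The system has polynomial size because $g=O(\log k)$.

In case a) of Lemma~\ref{lem:sse}, let $A$ be the avoided set and $R$ the set of walks inside $A$. Then $R\ne V$, and $R$ has density at least $64^{-g}$. For at least a fraction $64^{-g}$ of the lists, all of $e_1,\dots,e_g$ avoid $A$. These lists have $\xi_\ell(R)=0$, so the system is positive.

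In case b), let $R$ have density $x\ge1/k$. Call $u\in\Omega$ \emph{popular} if, for some $i$, at least a fraction $x/(2g)$ of the walks with $i$th vertex $u$ belong to $R$. The walks in $R$ that visit an unpopular vertex have density at most $x/2$. So the walks inside the popular set have density at least $x/2>(2\theta)^g$, and the popular set has density more than $\theta$.

At most a fraction $\theta$ of $\cE$ avoids this set. Therefore, for all but a fraction $(2\theta)^g<1/k$ of the lists, some $e_j$ has a popular member. Such a list has a block in which at least a fraction $x/(2g)$ of the entries are contained in $R$. Hence $\xi_\ell(R)\ge x/(4Dg^3)\ge k^{-\varepsilon}x$, and the system is negative.
\end{proof}

\section{Evaluation}\label{sec:eval}

We compare the corrections analytically; no experiments are reported. Write $\hat w_{\bar{\bar0}}=\hat w-\tbb$ for the score of~\cite{mbv}.

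\begin{proposition}\label{prop:ex}
The following statements hold.
\begin{enumerate}[label=\alph*)]
\item For $m$ copies of a balanced binary variable,
\[
t_0\le t_*\le\frac1{(n-1)\ln2},\qquad \tbb\ge\frac{m+2}2-\log n .
\]
\item Let $n\ge4$ be a power of two. Every conservative correction that depends only on marginal counts is at least $\frac12(n-1)\ln2$ times $t_0$ on some dataset with $n$ rows.
\item On every dataset, $\hat w_{\bar{\bar0}}(\cX)<0$ whenever $m\ge2\log n+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
a) Here $\bar W=(m-1)\ln2$. Every $u_j$ is at most $1/(n-1)$, and $b_i\ge(i-\log n)\ln2$ for $i\ge2$.

b) Let $n=2^r$. Take all of $\{0,1\}^r$ as rows, and record each coordinate twice. Order the variables so that one copy of each coordinate comes first. These identify the row, so each of the remaining $r$ variables contributes $\ln2$. Thus $t_0\ge r/(2r-1)>\frac12$. The data in a) with $m=2r$ have the same marginal counts, and so receive the same correction.

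c) We have $P_{m-1}\ge2^{m-1}\ge n^2$. Therefore
\[
b_{m-1}+b_m>\ln\frac{P_{m-1}P_m}{n^2}\ge\ln P_m\ge\hat W.\qedhere
\]
\end{proof}

By a), $\tbb/t_0=\Omega(nm)$ on these data once $m\ge4\log n$. For the twenty identical columns of the introduction, $\hat w_{\bar{\bar0}}<0$, whereas $\hat w_*>0.998$. By b), no other formula in the marginal counts can remove the factor $n$.

Part c) also bears on a question raised in~\cite{mbv}, namely whether maximizing $\hat w_{\bar{\bar0}}$ over subsets of $d$ variables is NP-hard. Singletons have score $0$ by their convention, so an optimal set has size $O(\log n)$ and can be found in time $d^{O(\log n)}n^{O(1)}$. That problem is therefore not NP-hard unless NP has quasi-polynomial-time algorithms. The reason is that the score cannot report large correlated sets.

\section{Conclusion}\label{sec:conc}

We strengthened the correction theorem of~\cite{mbv} from an upper bound to an approximation within a factor $O(\log n)$, valid on all data and computable in near-linear time. Assuming only $\mathrm P\ne\mathrm{NP}$, the best exponent of $\log n$ achievable in polynomial time lies between $\frac12$ and $1$. Assuming SSEH as well, it equals $1$.

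Several questions remain. We have not proved the exponent $1$ optimal without SSEH, and our bounds leave room for savings of order $(\log n)^{o(1)}$. The pruning power of the new bounding function on real data has yet to be measured. It would also be useful to have an equally tight correction that controls the probability of a false discovery over an entire search.

\end{document}
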